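# Global and Minimax-Optimal Oracle Inequalities for Dynamic Elliptical Graph Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dynamic elliptical graph factor model (DEGFM) of Peng and Shen estimates $T$ precision matrices of size $p$, each diagonal plus rank $r$, from $n$ samples per window. Its oracle inequality concerns an estimator confined to a neighborhood of the truth. For Student-$t_\nu$ data with $\nu\le p$, it requires $n\gtrsim(p/\nu)^2pr^2\log(pT)$ in every window. We prove (i) an oracle inequality for the unconstrained estimator, in an intrinsic Huber-type loss, whose stochastic term is $pr/n_{\rm eff}$, where $n_{\rm eff}\asymp n\min\{T,\sqrt{1+\mu}\}$ and $\mu$ is the temporal weight. It needs only $n_{\rm eff}\gtrsim pr$, so one sample per window can suffice. It has no logarithmic factor and assumes no eigengap, transversality or bounded condition number. We also prove (ii) that the factor $(p/\nu)^2$ can be removed from the stochastic error of the localized Student estimator for $\nu\ge1$, as Peng and Shen anticipated; (iii) an extension, through an angular likelihood, to arbitrary radial laws; and (iv) a minimax lower bound that matches up to constants.

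## I. Introduction

A precision matrix encodes a graph of partial correlations, and in financial or neural recordings this graph changes over time. A short observation window rarely determines it. Kernel methods [2] and the time-varying graphical lasso [3] therefore share data across neighboring windows. Peng and Shen [1] proposed DEGFM for heavy-tailed data. It combines an elliptical likelihood, a low-rank-plus-diagonal (LRaD) structure and an affine-invariant temporal penalty. Their main statistical result [1, Thm. V.5] shows that the penalty multiplies the variance by an effective temporal dimension $d_{\rm time}\in[1/T,1]$.

*Three remaining difficulties.*

1. *Sample size.* Coupling improves the error bound of [1] but not its sample-size condition. The case $n<p$ is not covered.
2. *Localization.* The estimator is constrained to a set defined by the unknown truth, and the truth must satisfy eigengap and transversality conditions.
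3. *Heavy tails.* The Student likelihood has little curvature along the overall scale. This costs a factor $(p/\nu)^2$, whose removal is suggested but not proved in [1, Rem. V.2].

*Closest works and positioning.* Table I compares our results with [1], the closest work we know. For static Gaussian factor models with bounded spectra, Wu, Qin and Zhu [4] obtain squared error $O_P((pr+p\log p)/n)$. Franks and Moitra [5] and Lau and Ramachandran [6] analyze Tyler's estimator [7] for one unstructured matrix, the latter at optimal rates. Zhou [8] estimates smooth low-rank matrix functions in a matrix completion model, optimally up to logarithms.

**Table I.** Guarantees for Student-$t_\nu$ data, $1\le\nu\le p$.

| | Peng and Shen [1] | Theorem 1 |
|---|---|---|
| Estimator | localized | unconstrained |
| Sample size | $n\gtrsim(p/\nu)^2pr^2\log(pT)$ | $n\min\{T,\sqrt{1+\mu}\}\gtrsim pr$ |
| Eigengap, transversality, condition number | needed | not needed |
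| Loss | squared Frobenius | intrinsic Huber (see also Theorems 2, 3) |
| Coefficient of $d_{\rm time}/n$ | $(p/\nu)^2pr\log(pT)$ | $pr$ |
| Minimax lower bound | none | matching (Theorem 4) |

Our proof uses several known ideas. Bounding penalized likelihood through affinities is due to Barron and Cover [9]; see [10] for graphical models. Integrating the maximal likelihood of a cell under the law at its center appears in work on Shtarkov complexity [11]. We also use geodesic convexity of elliptical likelihoods [12] and decoupling by random partitions [13, Sec. 6.1]. Such partitions were applied to incoherent LRaD matrices in [14]. We combine these tools so that fluctuations are only ever evaluated under piecewise constant LRaD paths. No single window then needs to have curvature.

*Contributions.*

- *Global theory.* Theorem 1 addresses the first two difficulties for the objective of [1].
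- *Heavy tails.* Theorems 2 and 3 address the third, for the original objective and for an angular version of it.
- *Optimality.* Theorem 4 identifies the minimax rate.
- *Consequences.* Corollaries 5 and 6 treat misspecification, tuning and graph recovery.

Section II gives background, Section III defines the estimator, Section IV states the results, and Section V concludes. The appendices contain the proofs.

*Notation.* We take $p\ge2$ and $1\le r\le p$. The symmetric $p\times p$ matrices form the space $\mathcal S^p$, with $\langle A,B\rangle=\operatorname{tr}AB$. We write $\operatorname{ddiag}A$ and $\operatorname{off}A$ for the diagonal and off-diagonal parts. Positive constants $c,C$ may change between lines. They depend only on the constant $K$ of Assumption 1.

## II. Preliminaries

### A. Elliptical Distributions

The elliptical density with generator $e^{-\rho}$ and precision $\Theta\succ0$ is
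$$f_\Theta(x)\propto(\det\Theta)^{1/2}e^{-\rho(x^\top\Theta x)}.$$
If $G^\top\Theta G=I$, then $G^{-1}x=\sqrt Q\,s$, where $s$ is uniform on the unit sphere and independent of $Q=x^\top\Theta x$. We put $\psi(q)=2q\rho'(q)$. The Student-$t_\nu$ law has $\rho(q)=\frac{\nu+p}2\log(1+q/\nu)$.

### B. Low-Rank-Plus-Diagonal Structure

Let $\mathcal M_r$ consist of the positive definite matrices $D+L$, where $D$ is positive diagonal and $L\in\mathcal S^p$ has rank at most $r$. It contains the class $D+YY^\top$ of [1] and the factor-model precisions of [4].

### C. Shape, Scale and Distance

The affine-invariant distance is $d(A,B)=\|\log(A^{-1/2}BA^{-1/2})\|_F$. If $mI\preceq A,B\preceq MI$, then
$$m\,d(A,B)\le\|A-B\|_F\le M\,d(A,B).\tag{1}$$
Indeed, this order interval contains both the segment and the geodesic from $A$ to $B$. On it, the Riemannian norm lies between $\|\cdot\|_F/M$ and $\|\cdot\|_F/m$.

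Write $\Theta=e^\gamma V$ with $\det V=1$. We call $V$ the shape and $\gamma$ the log-scale. Partial correlations depend only on the shape. For $\kappa\ge0$, set
$$d_\kappa^2(\Theta,\Theta')=d^2(V,V')+\kappa(\gamma-\gamma')^2,\qquad
\|H\|_\kappa^2=\Big\|H-\frac{\operatorname{tr}H}pI\Big\|_F^2+\kappa\Big(\frac{\operatorname{tr}H}p\Big)^2.$$
Thus $d_p=d$, and $d_0$ is the distance between shapes. If $G^\top UG=I$, then $d_\kappa(\Theta,U)=\|\log(G^\top\Theta G)\|_\kappa$.

We measure errors through $\phi(x)=\min\{x^2,x\}$. Since $\sqrt\phi$ is concave,
$$\phi(x+y)\le2\phi(x)+2\phi(y).\tag{2}$$

## III. Problem Formulation

### A. Data Model

Window $t\in\{1,\dots,T\}$ contains $n_t$ samples $x_{t,i}$ with generator $e^{-\rho_t}$ and precision $\Theta_t^\star$. All samples are independent, and $n=\min_tn_t\ge1$. The loss and the energy of a path $\Theta=(\Theta_t)$ are
$$\mathsf R_\kappa(\Theta)=\frac1T\sum_{t\le T}\phi\big(d_\kappa(\Theta_t,\Theta_t^\star)\big),\qquad
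\mathsf J_\kappa(\Theta)=\frac1T\sum_{t<T}d_\kappa^2(\Theta_t,\Theta_{t+1}).$$
As in [1], $\bar\delta^2=\mathsf J_p(\Theta^\star)$.

### B. The DEGFM Objective

For $\lambda,\mu\ge0$ and $\Theta\in\mathcal M_r^T$, let
$$F(\Theta)=\sum_t\big[\mathcal L_t(\Theta_t)+\lambda h(\Theta_t)\big]+\mu T\,\mathsf J_\kappa(\Theta),$$
where
$$\mathcal L_t(\Theta)=-\tfrac12\log\det\Theta+\frac1{n_t}\sum_i\rho_t(x_{t,i}^\top\Theta x_{t,i}),\qquad
h(\Theta)=\sum_{j\ne k}\varepsilon\log\cosh(\Theta_{jk}/\varepsilon),$$
and $\varepsilon>0$. The objective of [1] is the case $\kappa=p$.

Call $\hat\Theta\in\mathcal M_r^T$ *admissible* if $F(\hat\Theta)\le F(\Theta^\star)+1/n$. A minimizer of $F$ over any subset of $\mathcal M_r^T$ containing $\Theta^\star$ is admissible. So is every localized estimator of [1]. The tolerance $1/n$ covers the case where the infimum is not attained.

## IV. Theoretical Analysis

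### A. Statistical Setting

**Assumption 1.** Each $\rho_t$ is $C^1$ on $(0,\infty)$, and $\psi_t$ is nonnegative and nondecreasing. There are $\iota\in[1,p]$ and $K\ge1$ such that, for all $t$ and all $q\ge1$,
$$\|\psi_t(Q_t)-p\|_{L^q}\le K(\sqrt{\iota q}+q),\qquad\operatorname{Var}(\log Q_t)\le K/\iota.$$

The number $\iota$ is the order of the information that one sample carries about the log-scale.

**Example 1.** The assumption holds with an absolute $K$ for Gaussian data, with $\iota=p$, and for $t_\nu$ data with $\nu\ge1$, with $\iota=\min\{\nu,p\}$. For $\nu<1$ it holds with $\iota=1$ and $K$ of order $\nu^{-2}$. Appendix B verifies this.

The effective temporal dimension of [1] is
$$d_{\rm time}(\mu)=\frac1T\sum_{k=0}^{T-1}\Big(1+4\mu\sin^2\frac{\pi k}{2T}\Big)^{-1}.$$
This is a Riemann sum of a monotone function whose mean is $(1+4\mu)^{-1/2}$. Hence it lies between the maximum and the sum of $1/T$ and $(1+4\mu)^{-1/2}$. We define
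$$n_{\rm eff}=n/d_{\rm time}(\mu)\asymp n\min\{T,\sqrt{1+\mu}\}.$$

### B. Global Oracle Inequality

Let $M\ge\max_t\|\Theta_t^\star\|_{\rm op}$. Let $\bar a$ be the average number of nonzero off-diagonal entries of $\Theta_t^\star$.

**Theorem 1 (Global oracle inequality).** *Let Assumption 1 hold, let $\Theta^\star\in\mathcal M_r^T$, and let $\kappa\in[\iota,p]$. There is a constant $C_0$ such that, if*
$$n_{\rm eff}\ge C_0\,pr,\tag{3}$$
*then for each $\eta\in(0,1)$, with probability at least $1-\eta$, every admissible $\hat\Theta$ satisfies*
$$\mathsf R_\iota(\hat\Theta)+\mu\mathsf J_\kappa(\hat\Theta)\le C\mathcal E,\qquad
\mathcal E:=\underbrace{\frac{pr}{n_{\rm eff}}+\frac{\log(1/\eta)}{nT}}_{\text{stochastic error}}
+\underbrace{\lambda^2rM^2\bar a}_{\text{sparsity bias}}
+\underbrace{\mu\mathsf J_\kappa(\Theta^\star)}_{\text{temporal bias}}.\tag{4}$$
*For a measurable admissible estimator, (4) also holds in expectation, without the term in $\eta$. For estimators with $\max_td_\iota(\hat\Theta_t,\Theta_t^\star)\le1$, the factor $r$ in the sparsity bias can be replaced by $1+r/\iota$.*

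*Proof.* See Appendices C and D.

*Interpretation.* The temporal bias is at most $\mu\bar\delta^2$. The loss $\mathsf R_\iota$ dominates the shape loss $\mathsf R_0$, and for Gaussian data it uses the full distance $d$. When $\lambda=0$, nothing in the bound depends on the spectra of the true matrices. Condition (3) holds with $n=1$ once $T$ and $\sqrt\mu$ exceed a constant multiple of $pr$.

For $\nu\ge1$, Theorem 1 implies the Student error bound of [1, Cor. V.6] up to an absolute constant. Its estimators have $d(\hat\Theta_t,\Theta_t^\star)\le1/5$ and spectra at most $M$. By (1), their mean squared Frobenius error is at most $M^2(p/\iota)\mathsf R_\iota$. The bound of [1] carries the factor $(p/\iota)^2$ on its stochastic and sparsity terms and $p/\iota$ on its temporal term. It evaluates $d_{\rm time}$ at an argument at most $C\mu p/\iota$, which gains at most a factor $C\sqrt{p/\iota}$.

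### C. Heavy Tails and the Scale Direction

The conversion above still loses $p/\iota$ in the scale direction. To remove this loss, we use optimality in that direction. Call $\hat\Theta$ *scale-optimal* if $F(\hat\Theta)\le F((e^{u_t}\hat\Theta_t)_t)$ for all $u\in\mathbb R^T$. For $\lambda=0$ the objective is convex in the log-scales, so every critical point is scale-optimal.

**Theorem 2 (Student observations).** *Let the data be $t_\nu$ with $\nu\ge1$. Take $\iota=\min\{\nu,p\}$, $\kappa\in[\iota,p]$, $\lambda=0$ and $\Theta^\star\in\mathcal M_r^T$. Suppose that $n_{\rm eff}\ge Cp\,(r+\log(pT/\eta))$. With probability at least $1-\eta$, every admissible, scale-optimal $\hat\Theta$ with $\max_td_\iota(\hat\Theta_t,\Theta_t^\star)\le1$ satisfies*
$$\frac1T\sum_td^2(\hat\Theta_t,\Theta_t^\star)\le C\Big[\frac{pr+(p/\iota)\log(e/\eta)}{n_{\rm eff}}+\mu\,\mathsf J_{p\kappa/\iota}(\Theta^\star)\Big].$$

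*Proof.* See Appendix E.

This covers the interior localized minimizers of [1]. It gives the stochastic order predicted in [1, Rem. V.2], without the factor $\log(pT)$. For $\kappa=p$, only the drift in scale is inflated by $p/\iota$. For $\kappa=\iota$, the bias is simply $\mu\bar\delta^2$. Corollary 6 gives a condition under which global minimizers satisfy the localization hypothesis.

A change of likelihood gives a bound in the full distance $d$ without localization. On paths in $\mathcal M_r^T$ with unit determinants, combine Tyler's loss [7] with the temporal penalty:
$$F^{\rm ang}(V)=\sum_t\frac p{2n_t}\sum_i\log(x_{t,i}^\top V_tx_{t,i})+\mu T\,\mathsf J_0(V).$$
A *$\mu$-partition* divides $\{1,\dots,T\}$ into intervals whose lengths lie in $[b,2b-1]$, where $b=\min\{T,\lfloor\sqrt{1+\mu}\rfloor\}$.

**Theorem 3 (Arbitrary radial laws).** *Let the data be elliptical with arbitrary laws of $Q_t>0$, and let $\Theta^\star\in\mathcal M_r^T$. Assume (3), and let $F^{\rm ang}(\hat V)\le F^{\rm ang}(V^\star)+1/n$. The following hold with absolute constants.*

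*(i) With probability at least $1-\eta$,*
$$\mathsf R_0(\hat V)\le C\Big[\frac{pr}{n_{\rm eff}}+\frac{\log(1/\eta)}{nT}+\mu\mathsf J_0(\Theta^\star)\Big].$$

*(ii) Suppose that $m_t=\mathbb E\log Q_t$ is known and that $\operatorname{Var}(\log Q_t)\le\sigma^2$. On each block $\mathcal I$ of a $\mu$-partition, set $\tilde\Theta_t=e^{\tilde\gamma_{\mathcal I}}\hat V_t$, where*
$$\tilde\gamma_{\mathcal I}=\frac1{|\mathcal I|}\sum_{t\in\mathcal I}\Big[m_t-\frac1{n_t}\sum_i\log(x_{t,i}^\top\hat V_tx_{t,i})\Big].$$
*Then*
$$\mathbb E\,\mathsf R_p(\tilde\Theta)\le C\Big[\frac{p(r+\sigma^2)}{n_{\rm eff}}+\mu\bar\delta^2\Big].$$

*Proof.* See Appendix F.

Knowledge of $m_t$ fixes the normalization of the radial law. Without some normalization, the scale is not identifiable.

### D. Optimality of Temporal Coupling

For $\delta\ge0$, define
$$\mathcal R(\delta)=\min_{b\in\{1,\dots,T\}}\Big\{\frac{pr}{nb}+(b^2-1)\delta^2\Big\}
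\asymp\min\Big\{\frac{pr}n,\ \frac{pr}{nT}+\Big(\frac{pr\,\delta}n\Big)^{2/3}\Big\}.$$

**Theorem 4 (Minimax rate).** *Fix generators satisfying Assumption 1. Let $n_t=n$ and $r\le p/2$, and put $\mathcal C=\{\Theta^\star\in\mathcal M_r^T:\bar\delta\le\delta\}$. Then*
$$\inf_{\hat\Theta}\sup_{\mathcal C}\mathbb E\,\mathsf R_0(\hat\Theta)\ge c\min\{\mathcal R(\delta),1\}.$$
*This remains true when the true matrices are restricted to the form $I+YY^\top$ with spectra in $[1,3]$.*

*Conversely, suppose that $\mathcal R(\delta)\le1/C_0$. Take $\lambda=0$ and $\mu=b^2-1$ for a minimizing $b$. Uniformly over $\mathcal C$, the estimators of Theorems 1 and 3 satisfy $\mathbb E\,\mathsf R_\iota(\hat\Theta)\le C\mathcal R(\delta)$ and $\mathbb E\,\mathsf R_p(\tilde\Theta)\le C\mathcal R(\delta)$.*

*Proof.* See Appendix G.

In particular, the optimal $\mu$ satisfies (3) whenever the minimax risk is below a small constant.

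### E. Model Misspecification and Rank Selection

Let $\mathcal G$ be a finite set of pairs $(r,\mu)$ satisfying (3). Take $\lambda=0$ and $\kappa\in[\iota,p]$. Let $\hat\Theta$ be obtained by minimizing
$$F(\Theta)+2C_1\,prT/n_{\rm eff}$$
to within $1/n$, jointly over $(r,\mu)\in\mathcal G$ and $\Theta\in\mathcal M_r^T$. Here $C_1$ is the constant in Proposition C.1.

**Corollary 5.** *Under Assumption 1, for arbitrary $\Theta_t^\star\succ0$,*
$$\mathbb E\,\mathsf R_\iota(\hat\Theta)\le C\min_{(r,\mu)\in\mathcal G}\ \inf_{\Theta^\circ\in\mathcal M_r^T}\Big\{\frac1T\sum_t\mathrm{KL}(f_{\Theta_t^\star}\|f_{\Theta_t^\circ})+\mu\mathsf J_\kappa(\Theta^\circ)+\frac{pr}{n_{\rm eff}}\Big\}+\frac{C\log|\mathcal G|}{nT}.$$

*Proof.* See Appendix D.

With all pairs $(r,b^2-1)$ that satisfy (3), this attains the rate of Theorem 4 without knowledge of $r$ or $\delta$. The additive cost is of order $\log(pT)/(nT)$.

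### F. Thresholded Recovery of Partial-Correlation Graphs

Let $\tau_{\min}\in(0,1]$ be a lower bound on the magnitudes of the nonzero true partial correlations.

**Corollary 6.** *On the event of Theorem 1,*
$$\max_t\phi\big(d_\iota(\hat\Theta_t,\Theta_t^\star)\big)\le C\,T d_{\rm time}(\mu)\,\mathcal E.$$
*If $Td_{\rm time}(\mu)\mathcal E\le c\tau_{\min}^2$, then thresholding the estimated partial correlations at $\tau_{\min}/2$ recovers all $T$ graphs.*

*Proof.* See Appendix D.

The recovery condition of [1] has $T$ in place of $Td_{\rm time}$. For a static truth, $\lambda=0$ and $\mu=T^2$, our condition involves only the total sample size $nT$.

## V. Discussion and Conclusion

Temporal coupling lowers the sample size that DEGFM needs by the same factor by which it lowers the variance. The resulting rate holds for global minimizers and is minimax optimal.

*Limitations and future directions.* As in [1], we do not prove that a numerical solver reaches an admissible point. For general generators, Assumption 1 and the hypotheses of [1] are not nested: we require a monotone $\psi$, whereas [1] requires a bounded $\psi$ and restricted strong convexity. Theorem 3 needs neither condition but changes the likelihood. Theorem 2 remains local and takes $\lambda=0$. We have not determined the sharp dependence on $\nu$ as $\nu\to0$.

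## Appendix A. Geometric Lemmas

Let $\mathcal K_k$ be the cone of $A\in\mathcal S^p$ such that $\operatorname{rank}A_{J,J^c}\le k$ for every $J\subset\{1,\dots,p\}$. It contains every symmetric matrix that is diagonal plus rank $k$, and $\mathcal K_k-\mathcal K_k\subset\mathcal K_{2k}$. If $A\in\mathcal K_k$ is positive definite, then $A^{-1}\in\mathcal K_k$, because block inversion gives
$$(A^{-1})_{J,J^c}=-(A_{J,J})^{-1}A_{J,J^c}(A^{-1})_{J^c,J^c}.$$
For $\iota\in[1,p]$, define
$$\|S\|_{\mathcal K}=\sup\{\langle S,A\rangle:A\in\mathcal K_{6r},\ \|A\|_\iota\le1\}.$$

**Lemma A.1.** *There is a finite set $\mathcal A$ in the unit ball of $\|\cdot\|_\iota$ such that $\log|\mathcal A|\le Cpr$ and $\|S\|_{\mathcal K}\le4\max_{A\in\mathcal A}\langle S,A\rangle$ for all $S$.*

*Proof.* Take a $1/2$-net of the diagonal matrices with $\|A\|_\iota=1$, of size at most $5^p$. Take also a $1/4$-net, in Frobenius norm, of the symmetric matrices with rank at most $12r$ and $\|A\|_F=1$. It can be chosen of size $e^{Cpr}$, since unit matrices of rank at most $k$ have $\epsilon$-nets of size $(9/\epsilon)^{(2p+1)k}$ [15, Lemma 3.1]. Let $\mathcal A$ be the union of the two nets, and note that $\|\cdot\|_\iota\le\|\cdot\|_F$.

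On each of the two sets, the supremum of $\langle S,\cdot\rangle$ is at most twice its maximum on the net. For the second set, this follows by splitting a difference of two members into two orthogonal symmetric matrices of rank at most $12r$.

Now let $A\in\mathcal K_{6r}$, and let $J$ be a uniformly random subset. Let $A^J$ retain only the blocks $(J,J^c)$ and $(J^c,J)$. Then
$$\operatorname{rank}A^J\le12r,\qquad\operatorname{off}A=2\,\mathbb EA^J,\qquad\mathbb E\|A^J\|_F^2=\tfrac12\|\operatorname{off}A\|_F^2.\tag{5}$$
Therefore
$$\langle S,A\rangle\le2\max_{\mathcal A}\langle S,\cdot\rangle\,\big(\|\operatorname{ddiag}A\|_\iota+\sqrt2\|\operatorname{off}A\|_F\big).$$
The last factor is at most $\sqrt3\|A\|_\iota$. ∎

For each $U=D+L\in\mathcal M_r$, fix the matrix
$$G_U=D^{-1/2}(I+D^{-1/2}LD^{-1/2})^{-1/2}=D^{-1/2}(I+E).$$
Here $\operatorname{rank}E\le r$ and $G_U^\top UG_U=I$. Expanding the product shows that $G_U^\top\Theta G_U$ is diagonal plus rank at most $3r$ for every $\Theta\in\mathcal M_r$. Put $H_U(\Theta)=\log(G_U^\top\Theta G_U)$.

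**Lemma A.2.** *If $\Theta,\Theta'\in\mathcal M_r$ are within $d_\iota$-distance $1$ of $U\in\mathcal M_r$, then*
$$\langle S,H_U(\Theta)-H_U(\Theta')\rangle\le9\|S\|_{\mathcal K}\,d_\iota(\Theta,\Theta').$$

*Proof.* Let $X,X'\in\mathcal K_{3r}$ be the shapes of $G_U^\top\Theta G_U$ and $G_U^\top\Theta'G_U$. Their spectra lie in $[e^{-1},e]$, and
$$H_U(\Theta)-H_U(\Theta')=(\gamma-\gamma')I+\int_0^\infty\big[(X'+zI)^{-1}-(X+zI)^{-1}\big]\,dz.$$
The first term contributes at most $\|S\|_{\mathcal K}\sqrt\iota\,|\gamma-\gamma'|$. The integrand belongs to $\mathcal K_{6r}$ and has Frobenius norm at most $\|X-X'\|_F/(e^{-1}+z)^2$. By (1), the integral contributes at most $e^2\|S\|_{\mathcal K}\,d_0(\Theta,\Theta')$. ∎

**Lemma A.3.** *For $0<\epsilon\le1$, there is a $2\epsilon$-net $\mathcal U\subset\mathcal M_r$ of $(\mathcal M_r,d_\iota)$ such that, for all $U_0\in\mathcal U$ and $R>0$,*
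$$\log\#\{U\in\mathcal U:d_\iota(U,U_0)\le R\}\le Cpr(1+R/\epsilon).$$

*Proof.* Apply Lemma A.1 with $\iota=p$ and a standard Gaussian $S$. It shows that the Frobenius unit ball of $\mathcal K_{6r}$ has Gaussian width at most $C\sqrt{pr}$. By Sudakov's inequality [13, Sec. 7.4], its $1/2$-separated subsets have at most $e^{Cpr}$ points. Hence, in any subset of $\mathcal K_{3r}$ with the Frobenius metric, each ball is covered by $e^{Cpr}$ balls of half the radius.

Let $\mathcal V$ be a maximal $\epsilon$-separated set, for $d$, among the shapes in $\mathcal M_r$. Fix $V_0\in\mathcal V$, and apply the congruence by $G_{V_0}$ to the points of $\mathcal V$ within distance $R$ of $V_0$. By (1), their images lie within Frobenius distance $Re^R$ of $I$ and are $\epsilon e^{-R}$-separated. After $C(1+R/\epsilon)$ halvings of the radius, each ball contains at most one image. So there are at most $e^{Cpr(1+R/\epsilon)}$ such points.

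Take $\mathcal U=\{e^\gamma V:V\in\mathcal V,\ \gamma\in(\epsilon/\sqrt\iota)\mathbb Z\}$. The scale multiplies the count by at most $1+2R/\epsilon$. ∎

## Appendix B. Probabilistic Lemmas

*Verification of Example 1.* Monotonicity of $\psi$ is immediate. For $A\sim\chi_k^2$, we have $\|A-k\|_{L^q}\le C(\sqrt{kq}+q)$. The trigamma bound gives $\operatorname{Var}\log A\le2/k+4/k^2$. This settles the Gaussian case.

For Student data, $Q=\nu A/A'$ with independent $A\sim\chi_p^2$ and $A'\sim\chi_\nu^2$, which gives the variance bound. The variable $B=A/(A+A')$ is independent of $A+A'$, and $\psi(Q)=(\nu+p)B$. Thus
$$\psi(Q)-p=\mathbb E[A-p\mid B]=-\mathbb E[A'-\nu\mid B].\tag{6}$$
Conditional Jensen gives the moment bound. ∎

The next two lemmas concern one generator satisfying Assumption 1. We write $s=\xi/\|\xi\|$, where $\xi$ is standard Gaussian and independent of $Q$.

**Lemma B.1.** *Let $G^\top UG=I$. Write $G^{-1}x=\sqrt Q\,s$ and $W=I-\psi(Q)ss^\top$.*

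*(a) For every $\Theta\succ0$, $\ \log(f_\Theta/f_U)(x)\le\frac12\langle W,\log(G^\top\Theta G)\rangle$.*

*(b) Under $f_U$, $\mathbb EW=0$ and $\|\langle W,A\rangle\|_{L^q}\le Cq\|A\|_\iota$ for $q\ge1$. Consequently, $\mathbb Ee^{\langle W,A\rangle}\le e^{C\|A\|_\iota^2}$ whenever $\|A\|_\iota\le c$.*

*Proof.* (a) Let $H=\log(G^\top\Theta G)$ and $y=\log(s^\top e^Hs)$. The log ratio is $\frac12\operatorname{tr}H-\rho(Qe^y)+\rho(Q)$. The map $y\mapsto\rho(Qe^y)$ is convex, with slope $\psi(Q)/2\ge0$ at zero. Jensen's inequality gives $y\ge s^\top Hs$, and the claim follows.

(b) The density of $\log Q$ is proportional to $e^{-\omega}$, where $\omega(y)=\rho(e^y)-py/2$ is convex. It therefore vanishes at $\pm\infty$, and integrating its derivative gives $\mathbb E\psi(Q)=p$. Hence $\mathbb EW=0$.

Write $A=A^0+aI$ with $\operatorname{tr}A^0=0$. Then
$$\langle W,A\rangle=-\psi(Q)\,s^\top A^0s+a(p-\psi(Q)).$$
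The second term has $L^q$ norm at most $2Kq\sqrt\iota\,|a|$. For the first, $p\,s^\top A^0s=\mathbb E[\xi^\top A^0\xi\mid s]$ and $\|\xi^\top A^0\xi\|_{L^q}\le Cq\|A^0\|_F$. Together with $|s^\top A^0s|\le\|A^0\|_F$, this yields
$$\|s^\top A^0s\|_{L^q}\le C\min\{1,q/p\}\|A^0\|_F.$$
The independent factor satisfies $\|\psi(Q)\|_{L^q}\le C(p+q)$, so the product has norm at most $Cq\|A^0\|_F$. The exponential bound is the standard one for centered subexponential variables [13, Sec. 2.7]. ∎

**Lemma B.2.** *There is $c_0>0$ such that $\int\sqrt{f_\Theta f_{\Theta'}}\le\exp\{-c_0\phi(d_\iota(\Theta,\Theta'))\}$ for all $\Theta,\Theta'\succ0$.*

*Proof.* By congruence, assume that $\Theta=I$ and $\Theta'=\operatorname{diag}(e^{u_j})$. Both densities depend on $x$ only through $z=(\log x_j^2)_j$. Under the two laws, $z$ has densities $\pi(z)$ and $\pi(z+u)$, where
$$\pi(z)\propto\exp\Big\{\tfrac12\sum_jz_j-\rho\Big(\sum_je^{z_j}\Big)\Big\}.$$
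This density is log-concave, because $y\mapsto\rho(e^y)$ is convex and nondecreasing. Marginals of log-concave functions are log-concave [16]. Hence the affinity $\mathsf A(u)=\int\sqrt{\pi(z)\pi(z+u)}\,dz$ is log-concave in $u$, with $\mathsf A(0)=1$.

Let $\Delta=\|\operatorname{diag}u\|_\iota$. By convexity of $-\log\mathsf A$ along rays, it suffices to show that $1-\mathsf A(u)\ge c\Delta^2$ when $\Delta\le1$.

Use bars for coordinate averages, and consider the statistic
$$S=\sum_j(u_j-\bar u)z_j+\iota\bar u\bar z.$$
Its means under the two laws differ by $\Delta^2$, and its variances agree. Under $\pi$, the first term equals $\sum_j(u_j-\bar u)\log\xi_j^2$, which has variance at most $C\Delta^2$. Independence of $s$ from $Q$ and from $\|\xi\|$ gives
$$\operatorname{Var}\bar z\le\operatorname{Var}\log Q+\operatorname{Var}\Big(\frac1p\sum_j\log\xi_j^2\Big)\le C/\iota.$$
Thus $\operatorname{Var}S\le C\Delta^2$. Let $S_0$ be the midpoint of the two means. By Cauchy–Schwarz,
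$$\Delta^4\le\int(\sqrt{f_\Theta}-\sqrt{f_{\Theta'}})^2\int(S-S_0)^2(\sqrt{f_\Theta}+\sqrt{f_{\Theta'}})^2\le2(1-\mathsf A(u))(4\operatorname{Var}S+\Delta^4).$$
For $\Delta\le1$ this gives the required bound. ∎

## Appendix C. A Uniform Master Inequality

A $\mu$-partition has at most $CTd_{\rm time}(\mu)$ blocks. Each block satisfies $|\mathcal I|\ge c/d_{\rm time}(\mu)$ and $|\mathcal I|(|\mathcal I|-1)\le4(b^2-1)\le4\mu$. Hence, for real numbers $z_t$,
$$|\mathcal I|\Big(\sum_{t:\,t,t+1\in\mathcal I}z_t\Big)^2\le4\mu\sum_{t:\,t,t+1\in\mathcal I}z_t^2.\tag{7}$$

**Proposition C.1.** *There are constants $c_1,C_0,C_1$ with the following property. Let Assumption 1 and (3) hold, and let the $\Theta_t^\star\succ0$ be arbitrary. Define*
$$Z=\sup_{\Theta\in\mathcal M_r^T}\Big\{c_1T\,\mathsf R_\iota(\Theta)-\sum_t\big[\mathcal L_t(\Theta_t)-\mathcal L_t(\Theta_t^\star)\big]-\frac\mu2T\,\mathsf J_\iota(\Theta)\Big\}.$$
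*Then $\mathbb Ee^{nZ/2}\le\exp\{C_1prTd_{\rm time}(\mu)\}$.*

*Proof.* The supremum is measurable by continuity and separability.

*Step 1 (reduction to one block).* Each $\mathcal L_t$ is the average of the losses computed from the $n$-element subsets of its window. Since $e^{nZ/2}$ is convex in the losses, Jensen's inequality lets us assume that $n_t=n$. This is Hoeffding's averaging argument.

Fix an interval $\mathcal I$ and put $N=n|\mathcal I|$. For a path $\Theta$ on $\mathcal I$, let $\mathbf f_\Theta$ be the joint density of the $N$ samples. Let $\mathrm{TV}(\Theta)$ be the sum of its consecutive $d_\iota$-distances, and put
$$\Phi(\Theta)=n\sum_{t\in\mathcal I}\phi(d_\iota(\Theta_t,\Theta_t^\star)).$$
Take $c_1=c_0/4$. We will find a constant $\beta\ge1$ such that
$$\mathbb E\sup_\Theta\Big(\frac{\mathbf f_\Theta}{\mathbf f_{\Theta^\star}}\Big)^{1/2}\exp\Big\{\frac{c_0}8\Phi(\Theta)-\beta N\,\mathrm{TV}(\Theta)^2\Big\}\le e^{Cpr}\tag{8}$$
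whenever $\epsilon:=\sqrt{pr/N}$ is below a small constant.

To deduce the proposition, use a $\mu/(16\beta)$-partition. By (7), the terms $\beta N\,\mathrm{TV}^2$ sum to at most $n\mu T\mathsf J_\iota/4$. The blocks are independent, and there are at most $CTd_{\rm time}(\mu)$ of them. A large $C_0$ makes $\epsilon$ small on each. Multiplying the bounds (8) gives the claim.

*Step 2 (cells of paths).* Let $\epsilon_0\le1/3$ be a constant to be fixed in Step 3, and assume that $\epsilon\le\epsilon_0$. Take the net $\mathcal U$ of Lemma A.3.

Given a path, let $k=\max\{1,\lceil\mathrm{TV}(\Theta)/\epsilon\rceil\}$ and $w=\min\{k\epsilon,\epsilon_0\}$. Cut $\mathcal I$ wherever the cumulative variation, divided by $\epsilon_0$, changes its integer part. There are at most $J=\lfloor k\epsilon/\epsilon_0\rfloor\le k$ cuts, and each piece has variation at most $w$.

For each piece, choose a center in $\mathcal U$ within $2\epsilon$ of its first matrix. This defines a piecewise constant path $U=(U_t)$, whose first value we denote by $U^0$. We have
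$$d_\iota(\Theta_t,U_t)\le3w\le1,\qquad d_\iota(U_t,U^0)\le5k\epsilon.\tag{9}$$
A *cell* consists of the paths with the same $k$, cuts and centers.

Given $k$ and $U^0$, there are at most $|\mathcal I|^J$ choices of cuts. Since $\lfloor x\rfloor\le x^2$ for $x\ge0$,
$$J\log|\mathcal I|\le(k\epsilon/\epsilon_0)^2N=k^2pr/\epsilon_0^2.$$
By Lemma A.3 and (9), each of the at most $k$ further centers has at most $e^{Ckpr}$ choices. So at most $e^{Ck^2pr}$ cells correspond to $(k,U^0)$.

*Step 3 (fluctuation under the center of a cell).* Fix a cell. Let $W_t$ be the sum over window $t$ of the matrices $W$ of Lemma B.1, formed with $G_{U_t}$. For a piece $P$ and $j\in P$, put $S_j=\sum_{t\in P,\,t\ge j}W_t$.

Write $H_t=H_{U_t}(\Theta_t)$ on $P$, and set $H=0$ just before $P$. This value corresponds to the center itself. Summation by parts and Lemma A.2 give
$$\sum_{t\in P}\langle W_t,H_t\rangle=\sum_{j\in P}\langle S_j,H_j-H_{j-1}\rangle\le27w\max_{j\in P}\|S_j\|_{\mathcal K}.$$
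By Lemmas B.1(a) and A.1, every path in the cell satisfies $\mathbf f_\Theta\le\mathbf f_Ue^\Xi$, where
$$\Xi=54w\sum_P\max_{j\in P}\max_{A\in\mathcal A}\langle S_j,A\rangle.$$
Under $\mathbf f_U$, the matrices $W$ are independent and centered. Choose $\epsilon_0$ so that the exponential bound of Lemma B.1(b) applies to $108\epsilon_0A$ whenever $\|A\|_\iota\le1$. Apply Doob's $L^2$ inequality to $e^{54w\langle S_j,A\rangle}$, which is a submartingale as $j$ decreases. This gives
$$\mathbb E_Ue^{2\Xi}\le\prod_P4|\mathcal A|\,e^{Cw^2n|P|}\le e^{Ck^2pr},\tag{10}$$
because there are at most $k+1$ pieces and $Nw^2\le k^2pr$.

*Step 4 (change of measure).* Hölder's inequality with exponents $2,4,4$, Lemma B.2 and (10) give
$$\int(\mathbf f_{\Theta^\star}\mathbf f_Ue^\Xi)^{1/2}\le\Big(\int\sqrt{\mathbf f_{\Theta^\star}\mathbf f_U}\Big)^{1/2}\Big(\int\mathbf f_{\Theta^\star}\Big)^{1/4}\big(\mathbb E_Ue^{2\Xi}\big)^{1/4}\le e^{-c_0\Phi(U)/2+Ck^2pr}.$$
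Regard $U^0$ as a constant path. By (2) and (9),
$$\Phi(\Theta)\le2\Phi(U)+18k^2pr,\qquad\Phi(U^0)\le2\Phi(U)+50k^2pr.$$
Also $N\,\mathrm{TV}(\Theta)^2\ge(k-1)^2pr$. Summing over cells, the left side of (8) is at most
$$\Big(\sum_{k\ge1}e^{[C'k^2-\beta(k-1)^2]pr}\Big)\sum_{U^0\in\mathcal U}e^{-c_0\Phi(U^0)/8},$$
where $C'$ does not depend on $\beta$. With $\beta=4C'+1$, the first factor is at most $e^{Cpr}$.

*Step 5 (sum over the first center).* Balls in $\mathcal U$ are finite and $\Phi$ is coercive, so some $\bar U\in\mathcal U$ minimizes $\Phi$ over $\mathcal U$. By (2),
$$N\phi(d_\iota(U^0,\bar U))\le2\Phi(U^0)+2\Phi(\bar U)\le4\Phi(U^0).$$
Group the centers into the shells $j\epsilon\le d_\iota(U^0,\bar U)<(j+1)\epsilon$. Since $N\phi(j\epsilon)=pr\,j\min\{j,1/\epsilon\}$, Lemma A.3 bounds the second factor by
$$\sum_{j\ge0}\exp\Big\{pr\Big[C(j+2)-\frac{c_0}{32}\,j\min\{j,1/\epsilon\}\Big]\Big\}.$$
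If $\epsilon$ is below a small constant, the bracket is at most $-j$ for all $j$ beyond a constant. The sum is then at most $e^{Cpr}$, which proves (8). ∎

## Appendix D. Proofs of Theorem 1 and Corollaries 5 and 6

*Proof of Theorem 1.* Admissibility, the definition of $Z$ and $\mathsf J_\iota\le\mathsf J_\kappa$ give
$$c_1T\mathsf R_\iota(\hat\Theta)+\frac\mu2T\mathsf J_\kappa(\hat\Theta)\le Z+\frac1n+\mu T\mathsf J_\kappa(\Theta^\star)+\lambda\sum_t[h(\Theta_t^\star)-h(\hat\Theta_t)].\tag{11}$$
Proposition C.1 gives $\mathbb EZ\le2C_1prT/n_{\rm eff}$. By Markov's inequality, $Z$ exceeds this bound by more than $2\log(1/\eta)/n$ with probability at most $\eta$. Also $1/n\le T/n_{\rm eff}$.

It remains to bound the last sum. Let $z_t=d_\iota(\hat\Theta_t,\Theta_t^\star)$, and let $a_t$ count the nonzero off-diagonal entries of $\Theta_t^\star$. The last identity in (5) gives $\|\operatorname{off}\Theta_t^\star\|_F^2\le4rM^2$. So the magnitudes of these entries sum to at most $2M\sqrt{ra_t}$.

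If $z_t>1$, we use $h(\hat\Theta_t)\ge0$ and $h(\Theta_t^\star)\le2M\sqrt{ra_t}$. If $z_t\le1$, put $u=\hat\gamma_t-\gamma_t^\star$. Then $|u|\le z_t/\sqrt\iota$, and (1) gives $\|e^{-u}\hat\Theta_t-\Theta_t^\star\|_F\le eMz_t$. The summands of $h$ are nonnegative, vanish at zero and are $1$-Lipschitz. Keeping only the true support, we get
$$h(\Theta_t^\star)-h(\hat\Theta_t)\le e^{u+1}M\sqrt{a_t}\,z_t+2|e^u-1|M\sqrt{ra_t}\le CM\sqrt{a_t(1+r/\iota)}\,z_t.$$
In both cases the difference is at most $CM\sqrt{ra_t}\min\{z_t,1\}$. By Young's inequality, $\lambda$ times this quantity is at most $\frac{c_1}2\phi(z_t)+C\lambda^2rM^2a_t$. Substituting into (11) proves (4). If every $z_t\le1$, the sharper display gives the last assertion. ∎

*Proof of Corollary 5.* For each pair in $\mathcal G$, put $\Pi=2C_1prT/n_{\rm eff}$. Proposition C.1 states that $\mathbb Ee^{n(Z-\Pi)/2}\le1$. Hence $\mathbb E\max_{\mathcal G}(Z-\Pi)\le2\log|\mathcal G|/n$.

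Use the definition of $Z$ at the selected pair, and then near-minimality. For any pair $(r,\mu)\in\mathcal G$ and any $\Theta^\circ\in\mathcal M_r^T$, this gives
$$c_1T\mathsf R_\iota(\hat\Theta)\le\max_{\mathcal G}(Z-\Pi)+\sum_t[\mathcal L_t(\Theta_t^\circ)-\mathcal L_t(\Theta_t^\star)]+\mu T\mathsf J_\kappa(\Theta^\circ)+\Pi(r,\mu)+\frac1n.$$
Take expectations. ∎

*Proof of Corollary 6.* On a block of a $\mu$-partition, $\max z_t\le\min z_t+\mathrm{TV}(\hat\Theta)+\mathrm{TV}(\Theta^\star)$. By (2), (7) and (4), $|\mathcal I|\max_{\mathcal I}\phi(z_t)\le CT\mathcal E$. This is the first claim.

If two shapes are at distance $z\le1$, then $|V'_{jk}-V_{jk}|\le(e^z-1)\sqrt{V_{jj}V_{kk}}$ and $V'_{jj}/V_{jj}\in[e^{-z},e^z]$. Their partial correlations $-V_{jk}/\sqrt{V_{jj}V_{kk}}$ therefore differ by at most $Cz$. Under the stated condition, all these errors are below $\tau_{\min}/2$. ∎

## Appendix E. Proof of Theorem 2

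If $\nu\ge p$, Theorem 1 gives the result. So assume that $\iota=\nu<p$, and work on the event of Theorem 1 at level $\eta/4$. That theorem bounds the shape error. It remains to bound $u_t=\hat\gamma_t-\gamma_t^\star\in[-1,1]$. We write $\nabla u_t=u_{t+1}-u_t$ and fix a $\mu$-partition.

*Step 1 (frames along the true path).* Choose $G_1$ with $G_1^\top V_1^\star G_1=I$. Set $G_{t+1}=G_tP_t$, where $P_t=(G_t^\top V_{t+1}^\star G_t)^{-1/2}$. Then $G_t^\top V_t^\star G_t=I$ for all $t$. The matrices $X_t=G_t^\top\hat V_tG_t$ have spectra in $[e^{-1},e]$ and satisfy
$$\|X_t-I\|_F\le e\,d(\hat V_t,V_t^\star),\qquad\|\nabla X_t\|_F\le C\big[d(\hat V_t,\hat V_{t+1})+d(V_t^\star,V_{t+1}^\star)\big].\tag{12}$$
The first bound is (1). It implies the second if either distance on the right exceeds $1$. Otherwise, put $X'=G_t^\top\hat V_{t+1}G_t$, so that $X_{t+1}=P_tX'P_t$. The second bound then follows from (1), applied to the pairs $(X',X_t)$ and $(P_t,I)$.

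Write $x_{t,i}=e^{(y_{t,i}-\gamma_t^\star)/2}G_ts_{t,i}$, where $y_{t,i}=\log Q_{t,i}$. Put $v_{t,i}=\log(s_{t,i}^\top X_ts_{t,i})$. Then
$$\log(x_{t,i}^\top\hat\Theta_tx_{t,i})=y_{t,i}+u_t+v_{t,i},\qquad|v_{t,i}|\le\min\{1,\ e\|(X_t-I)s_{t,i}\|\}.$$

*Step 2 (basic inequality in the scale).* Let $\omega(y)=\rho(e^y)-py/2$. With $B=e^y/(\nu+e^y)$, we have $\omega''=\frac{\nu+p}2B(1-B)$ and $|\omega'''|\le\omega''$. So $\omega''$ changes by at most a factor $e^2$ within distance $2$. For $|u|,|v|\le1$ and $w=\omega''(y)$, Taylor's formula and Young's inequality give
$$\omega(y+v+u)-\omega(y+v)\ge\omega'(y)u+cwu^2-Cwv^2.$$
Compare $\hat\Theta$ with $(e^{-u_t}\hat\Theta_t)_t$, and use $(\nabla\hat\gamma)^2-(\nabla\gamma^\star)^2\ge\frac12(\nabla u)^2-2(\nabla\gamma^\star)^2$. With $\zeta_t=n_t^{-1}\sum_i\omega'(y_{t,i})$, scale-optimality yields
$$c\sum_{t,i}\frac{w_{t,i}}{n_t}u_t^2+\frac{\mu\nu}2\sum_t(\nabla u_t)^2\le-\sum_t\zeta_tu_t+C\sum_{t,i}\frac{w_{t,i}}{n_t}v_{t,i}^2+2\mu\kappa\sum_t(\nabla\gamma_t^\star)^2.\tag{13}$$

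*Step 3 (concentration on blocks).* Define
$$\Gamma_{\mathcal I}=\sum_{t\in\mathcal I}\sum_i\frac{w_{t,i}}{n_t}s_{t,i}s_{t,i}^\top,\qquad\Psi_{\mathcal I}=\max_{j\in\mathcal I}\Big|\sum_{t\in\mathcal I,\,t\ge j}\zeta_t\Big|.$$
We claim that each of the following holds with probability at least $1-\eta/4$, the first two simultaneously over all blocks:
$$\operatorname{tr}\Gamma_{\mathcal I}\ge\frac{\nu|\mathcal I|}{12},\qquad\|\Gamma_{\mathcal I}\|_{\rm op}\le\frac{4\nu|\mathcal I|}p,\qquad\sum_{\mathcal I}\frac{\Psi_{\mathcal I}^2}{\nu|\mathcal I|}\le\frac{CT\log(e/\eta)}{n_{\rm eff}}.\tag{14}$$

Beta moments give $\mathbb Ew=p\nu/(2(p+\nu+2))\ge\nu/6$. By (6), $0\le w\le\frac12\mathbb E[A'\mid B]$, so $\mathbb Ew^2\le\nu^2$. A sum of independent nonnegative variables $Y_j$ falls $x$ below its mean with probability at most $\exp(-x^2/(2\sum\mathbb EY_j^2))$. Thus the first bound fails on a given block with probability at most $e^{-n|\mathcal I|/288}$.

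For $0\le\theta\le1/(2\nu)$, we have $\mathbb Ee^{\theta w}\le(1-\theta)^{-\nu/2}\le1+2\theta\nu$. Hence
$$\mathbb Ee^{\theta wss^\top}=\big(1+(\mathbb Ee^{\theta w}-1)/p\big)I\preceq e^{2\theta\nu/p}I.$$
For independent symmetric random matrices $Y_j$, the matrix Laplace bound [17, Thm. 3.6] states that
$$\mathbb P\Big(\lambda_{\max}\Big(\sum Y_j\Big)\ge x\Big)\le e^{-x}\operatorname{tr}\exp\Big(\sum\log\mathbb Ee^{Y_j}\Big).$$
Apply it with $\theta=n/(2\nu n_t)$ in window $t$ and $x=2n|\mathcal I|/p$. The second bound then fails on a given block with probability at most $pe^{-n|\mathcal I|/p}$. The sample-size condition permits a union bound over blocks for both estimates.

Finally, $\omega'(y)=(\psi(Q)-p)/2$ is centered, with subexponential norm at most $C\sqrt\nu$. Take $q=2\log(4/\eta)$, so that $2\le q\le n|\mathcal I|$. The Bernstein and Doob inequalities give $\|\Psi_{\mathcal I}\|_{L^q}^2\le C\nu q|\mathcal I|/n$. The triangle inequality in $L^{q/2}$ and Markov's inequality give the third bound.

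*Step 4 (assembly).* Let $\alpha_{\mathcal I}=\min_{\mathcal I}|u_t|+\sum_{t,t+1\in\mathcal I}|\nabla u_t|$, which is at least $\max_{\mathcal I}|u_t|$. By (7) and (14), the left side of (13) is at least $c\nu\sum_{\mathcal I}|\mathcal I|\alpha_{\mathcal I}^2$. Summation by parts gives $|\sum_t\zeta_tu_t|\le2\sum_{\mathcal I}\Psi_{\mathcal I}\alpha_{\mathcal I}$.

For $t,t_0\in\mathcal I$,
$$\|(X_t-I)s\|\le\|(X_{t_0}-I)s\|+\sum_{j,j+1\in\mathcal I}\|(\nabla X_j)s\|.$$
For every matrix $A$, we also have $\sum_{t\in\mathcal I,i}n_t^{-1}w_{t,i}\|As_{t,i}\|^2\le\|\Gamma_{\mathcal I}\|_{\rm op}\|A\|_F^2$. Minkowski's inequality, followed by (7), (12) and (4), therefore gives
$$\sum_{t,i}\frac{w_{t,i}}{n_t}v_{t,i}^2\le\frac{C\nu}p\sum_{\mathcal I}|\mathcal I|\Big(\min_{\mathcal I}\|X_t-I\|_F+\sum_{j,j+1\in\mathcal I}\|\nabla X_j\|_F\Big)^2\le\frac{C\nu}pT\mathcal E.$$
Insert these bounds into (13) and apply Young's inequality to the noise term. We obtain
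$$\nu\sum_tu_t^2\le C\Big[\frac{T\log(e/\eta)}{n_{\rm eff}}+\frac\nu pT\mathcal E+\mu\kappa\sum_t(\nabla\gamma_t^\star)^2\Big].$$
Multiply by $p/(\nu T)$ and add the shape error, which is at most $C\mathcal E$. ∎

## Appendix F. Proof of Theorem 3

(i) Under shape $V$, the direction $\bar x=x/\|x\|$ has density $(\bar x^\top V\bar x)^{-p/2}$ with respect to the uniform law on the sphere. This holds for every radial law. We check the lemmas of Appendix B for these densities.

In Lemma B.1, take $\psi\equiv p$. Since $\operatorname{tr}H=0$, the log ratio is $-\frac p2\log(s^\top e^Hs)\le\frac12\langle W,H\rangle$. Part (b) holds because $\mathbb E(p\,ss^\top)=I$ and $\langle W,A\rangle=-p\,s^\top A^0s$.

In Lemma B.2, replace $z$ by its projection onto $\mathbf 1^\perp$. This projection is a function of $\bar x$ and determines $(\bar x_j^2)_j$. Its law is the same as for Gaussian data, and is log-concave as a marginal of a log-concave law. Changing the shape translates it by $-u$, where $\bar u=0$. The statistic $S$ reduces to $\sum_ju_jz_j$, and the same argument applies without any condition on $Q$.

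Appendix C uses the densities only through these two lemmas. Run it with $\iota=1$ on unit-determinant matrices, where $d_\iota=d_0$, and with the net $\mathcal V$ from Lemma A.3. This proves Proposition C.1 for the angular loss, with absolute constants. Inequality (11) with $\lambda=0$ gives (i).

(ii) For a block $\mathcal I$, let $\ell_{\mathcal I}$ be the angular loss of $\hat V$ minus that of $V^\star$, summed over $\mathcal I$. Apply the angular version of Proposition C.1 with $\mathcal I$ as the whole time horizon. Its effective sample size is comparable to $n_{\rm eff}$, and $|\mathcal I|\le2\sqrt{1+\mu}$. After enlarging $C_0$, we obtain variables $Z_{\mathcal I}$ such that $\mathbb EZ_{\mathcal I}^+\le Cpr/n$ and
$$\ell_{\mathcal I}\ge-Z_{\mathcal I}^+-\frac\mu2\sum_{t,t+1\in\mathcal I}d^2(\hat V_t,\hat V_{t+1}).$$
The hypothesis on $\hat V$ gives $\sum_{\mathcal I}\ell_{\mathcal I}\le\mu T[\mathsf J_0(V^\star)-\mathsf J_0(\hat V)]+1/n$. Since $|\ell|=\ell+2\ell^-$, the energy of $\hat V$ cancels, and
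$$\sum_{\mathcal I}|\ell_{\mathcal I}|\le\mu T\mathsf J_0(V^\star)+\frac1n+2\sum_{\mathcal I}Z_{\mathcal I}^+.\tag{15}$$

For $t\in\mathcal I$, the definition of $\tilde\gamma_{\mathcal I}$ gives
$$\tilde\gamma_{\mathcal I}-\gamma_t^\star=(\bar\gamma_{\mathcal I}^\star-\gamma_t^\star)-\bar y_{\mathcal I}-\frac{2\ell_{\mathcal I}}{p|\mathcal I|}.$$
Here $\bar\gamma^\star_{\mathcal I}$ and $\bar y_{\mathcal I}$ are the block averages of $\gamma_t^\star$ and of $n_t^{-1}\sum_i(\log Q_{t,i}-m_t)$. In particular, $\mathbb E\bar y_{\mathcal I}^2\le\sigma^2/(n|\mathcal I|)$.

Apply (2), using $\phi(x)\le x^2$ for the first two terms and $\phi(x)\le x$ for the third. Together with (7), this yields
$$\mathbb E\sum_{\mathcal I}\sum_{t\in\mathcal I}\phi\big(\sqrt p\,|\tilde\gamma_{\mathcal I}-\gamma_t^\star|\big)\le C\Big[\mu T\bar\delta^2+\frac{Tp\sigma^2}{n_{\rm eff}}+\frac1{\sqrt p}\,\mathbb E\sum_{\mathcal I}|\ell_{\mathcal I}|\Big].$$
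Combine this with (15) and with the expected shape error from (11). ∎

## Appendix G. Proof of Theorem 4

For the upper bounds, $\mu=b^2-1$ gives $n_{\rm eff}\asymp nb$. For $b=1$ we have $n_{\rm eff}=n$. In general, $pr/(nb)\le\mathcal R(\delta)\le1/C_0$. Taking the constant in the theorem large enough therefore ensures the sample-size conditions of Theorems 1 and 3. Apply these theorems, the latter with $\sigma^2\le K$. We turn to the lower bound.

*Step 1 (a subfamily).* For $B\in\mathbb R^{(p-r)\times r}$ with $\|B\|_F\le1$, put
$$\Theta(B)=I+\begin{pmatrix}I_r\\B\end{pmatrix}\begin{pmatrix}I_r\\B\end{pmatrix}^{\!\top}=\begin{pmatrix}2I_r&B^\top\\B&I+BB^\top\end{pmatrix}.$$
Its spectrum lies in $[1,3]$. We claim that
$$c\|B-B'\|_F\le d_0(\Theta(B),\Theta(B'))\le d(\Theta(B),\Theta(B'))\le C\|B-B'\|_F.\tag{16}$$
The upper bound follows from (1). For the lower bound, $d_0=d(\Theta(B),e^u\Theta(B'))$ for some $|u|\le\log3$. Apply (1) and inspect the first block column. Both $|1-e^u|$ and $\|B-e^uB'\|_F$ are at most $Cd_0$, and their sum bounds $\|B-B'\|_F$.

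We also need an upper bound on the Hellinger distance. If $d(\Theta,U)\le c$, Lemma B.1 gives
$$\int(\sqrt{f_\Theta}-\sqrt{f_U})_+^2\le\mathbb E_U\big(e^{\langle W,H\rangle/4}-1\big)^2\le Cd^2(\Theta,U),$$
where $H=\log(G^\top\Theta G)$. Exchanging $\Theta$ and $U$ shows that the squared Hellinger distance is at most $Cd^2(\Theta,U)$.

*Step 2 (a hypercube of paths).* Put $A=pr/n$. Let $b$ be the smallest integer in $[1,T]$ with $b^3\delta^2\ge A$, or $b=T$ if there is none. Evaluating the minimum in $\mathcal R$ at $\max\{1,b-1\}$ gives $\mathcal R(\delta)\le4A/b$. Every term of that minimum is at least $A/b$. This also proves the order of $\mathcal R$ stated in Section IV-D.

Partition time into intervals with lengths in $[b,2b-1]$. If there is only one interval, set $g_t=1$. Otherwise, set $g_t=\sin(\pi j/(|\mathcal I|+1))$ at the $j$th point of $\mathcal I$. In both cases $\sum_{t\in\mathcal I}g_t^2\ge b/2$.

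For sign matrices $\Omega_{\mathcal I}\in\{\pm1\}^{(p-r)\times r}$, define
$$B_t=\theta g_t\Omega_{\mathcal I}\quad(t\in\mathcal I),\qquad\theta^2=c'\min\Big\{\frac1{nb},\frac1{pr}\Big\},$$
where $c'$ is a small constant. Then $\|B_t\|_F\le1$. With one interval the path is constant. With several, $b<T$, and (16) gives
$$\bar\delta^2\le C\theta^2pr/b^2\le Cc'A/b^3\le\delta^2.$$
So every path $(\Theta(B_t))_t$ belongs to $\mathcal C$.

*Step 3 (testing).* Squared Hellinger distance is subadditive over independent samples. Flipping one sign therefore changes the joint law by at most $Cnb\theta^2\le1$ in this distance. By Assouad's lemma [18, Thm. 2.12], every estimator of the signs errs, in worst-case expectation, on a constant fraction of them. There are at least $prT/(4b)$ signs.

Given any $\hat\Theta$, let $\hat B_t$ minimize $d_0(\hat\Theta_t,\Theta(B))$ over $\|B\|_F\le1$. By (16), the triangle inequality and $\|\hat B_t-B_t\|_F\le2$,
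$$\|\hat B_t-B_t\|_F^2\le C\phi\big(d_0(\hat\Theta_t,\Theta(B_t))\big).$$
Estimate $\Omega_{\mathcal I}$ by the entrywise signs of $\sum_{t\in\mathcal I}g_t\hat B_t$. Each wrong sign contributes at least $\theta^2b/2$ to $\sum_t\|\hat B_t-B_t\|_F^2$. Therefore
$$\sup_{\mathcal C}\mathbb E\,\mathsf R_0(\hat\Theta)\ge c\,\theta^2pr\ge c\min\{A/b,1\}\ge c\min\{\mathcal R(\delta),1\}.\qquad∎$$
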